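# A Short Proof of Identifiability for Delay Network Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract**

In delay network tomography, the delay distributions on the links of a tree must be recovered from end-to-end measurements. Lawrence, Michailidis, and Nair gave two sufficient conditions for this, one based on a point mass at zero and one on central moments. This paper obtains both from one telescoping product of Laplace transforms. We assume that link delays are independent and nonnegative, that each is finite with positive probability, and that the probing groups cover every receiver and branch at every internal node. The product then gives the distribution of each link delay above its minimum, packet loss included. The proof needs no conditioning, induction, moment assumption, or functional equation. We also show that the accompanying large-sample statement for least-squares moment estimation is false as written, and prove a corrected version under standard regularity conditions.

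**Index Terms**

network tomography, identifiability, flexicast probing, Laplace transform, deconvolution, moment estimation

## I. INTRODUCTION

The operator of a communications network would like to know where packets are delayed or lost, but can often take measurements only at the edge of the network. Active tomography sends copies of a probe from one source to several receivers and uses the dependence among the observed delays to study the links in between. Any such method rests on identifiability: the end-to-end distributions must determine the link-level ones.

The main theoretical result of Lawrence, Michailidis, and Nair [1] settles this question for trees with independent links and a suitable probing design. It has two parts. Their Proposition 1 covers lossy links that have a positive probability of zero delay. Their Proposition 2 covers models in which the internal links are determined by central moments and the receiver links by moments of any order. The first proof combines a log-linear system for the loss rates, an analysis of probes with tied delays, and a recursion down the tree. The second uses one induction on the order of the moments and another on the nodes.

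Several other arguments are available. The shortest we know for the first part is in [2, Sec. 4.1]. It conditions on a zero delay at one receiver and then deconvolves. It is given for two leaves without loss, and it needs the point mass at zero. For the second part, one can use the additivity of joint cumulants over shared links [3], but this needs finite moments and so does not give the first part. The work of [4] identifies the link distributions up to shifts by solving a functional equation, in the manner of Kotlarski [5]. It assumes finite means and characteristic functions that are analytic or have no zeros, none of which is assumed in the first part.

This paper replaces these separate arguments with one calculation. If $L$ is the Laplace transform of a link delay, then $L(t)^2/L(2t)$ is a ratio of end-to-end expectations. A weighted product of its values at $t,2t,4t,\dots$ telescopes to $L(t)$, apart from a factor that accounts for the minimum delay. The two conditions of [1] are then two ways of fixing that minimum.

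The ingredients have precedents. The ratio we use is the two-receiver loss formula of [6], with $e^{-tY}$ in place of the indicator that a packet arrives. The closest work is that of Chen and Cao [7, Lemma 2.1]. They show that two receiver delays and a suitable linear combination of them suffice up to shifts, by comparing derivatives of analytic characteristic functions. Telescoping products along a geometric sequence are used for a different deconvolution problem in [8]. We do not claim that identifiability up to shifts is new. The contribution is the short proof, and the explicit formula that it produces.

Section II sets out the problem. Section III states the formula and the two identifiability results. Section IV treats estimation, including the large-sample statement in [1, Proposition 3]. The proofs of the numbered results are in the Appendices.

## II. THE INVERSE PROBLEM

Let $\mathcal T$ be a known finite tree with source $0$, internal nodes $\mathcal I$, and receivers $\mathcal R$ at the leaves. Each link is named after the node at its lower end. We write $f(v)$ for the parent of node $v$, and $\mathcal P_{0,v}$ for the set of links between $0$ and $v$.

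The link delays $X_k$ are independent and take values in $[0,\infty]$, where $\infty$ stands for a lost packet. We assume throughout that $\alpha_k=\mathbb P\{X_k<\infty\}>0$, and we set $e^{-\infty}=0$. Receiver $r$ records

$$Y_r=\sum_{k\in\mathcal P_{0,r}}X_k .$$

A *flexicast* experiment is a collection $\mathcal C$ of groups of receivers. Each probe is sent to one group, and the delays at all members of that group are observed together. The link distributions are the same for every group. A quantity is *identifiable* if it is determined by the joint distributions of the delays within the groups.

As in [1], we assume that the experiment satisfies the following condition.

**(D)** Every receiver belongs to some group. Every internal node $v$ is a branching node for some group, meaning that the group contains receivers $q,r$ with

$$\mathcal P_{0,q}\cap\mathcal P_{0,r}=\mathcal P_{0,v}. \tag{1}$$

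If $v$ is a receiver, then (1) holds with $q=r=v$. Thus every node $v\neq0$ has a jointly observed pair satisfying (1), and receivers need no separate treatment. Fix one such pair for each $v$ and define, for $t>0$,

$$R_v(t)=\frac{\mathbb E\,e^{-tY_q}\;\mathbb E\,e^{-tY_r}}{\mathbb E\,e^{-t(Y_q+Y_r)}},\qquad R_0(t)=1,\qquad \rho_v(t)=\frac{R_v(t)}{R_{f(v)}(t)}. \tag{2}$$

All of these expectations lie in $(0,1]$, and they involve only end-to-end measurements. Hence each function $\rho_v$ is identifiable.

## III. MODELS AND IDENTIFIABILITY

Let $a_k=\inf\{x:\mathbb P\{X_k\le x\}>0\}$ denote the minimum delay on link $k$. It is finite because $\alpha_k>0$. Both identifiability results come from the following formula.

**Lemma 1:** Assume the model of Section II and condition (D). For every link $v$ and every $t>0$,

$$\mathbb E\,e^{-t(X_v-a_v)}=\prod_{n=0}^{\infty}\rho_v(2^nt)^{1/2^{n+1}}. \tag{3}$$

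In particular, the distribution of $X_v-a_v$ on $[0,\infty]$ is identifiable.

The proof is in Appendix A.

*Example:* Suppose that link $v$ either loses the packet or passes it with no delay. Then $\rho_v$ is the constant $\alpha_v$, and (3) is the usual formula for a transmission probability. Suppose instead that $X_v$ is exponential with mean $\theta$. Then $\rho_v(t)=(1+2\theta t)/(1+\theta t)^2$, and the first $N$ factors in (3) multiply to

$$\frac{(1+2^N\theta t)^{1/2^N}}{1+\theta t}\longrightarrow\frac1{1+\theta t}.$$

The minima cannot be recovered in general. Moving a constant delay from all the links leaving an internal node to the link entering it changes no observation. The first way to remove this ambiguity is the empty-queue model of [1]:

$$\mathbb P\{X_k<\infty\}=\alpha_k,\qquad \mathbb P\{X_k=0\mid X_k<\infty\}=p_k,\qquad X_k\mid\{0<X_k<\infty\}\sim F_k(x;\theta_k). \tag{4}$$

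As usual, distinct values of $\theta_k$ are understood to give distinct distributions $F_k$, and $\theta_k$ is absent from the model when $p_k=1$.

**Proposition 1** ([1, Proposition 1]): Let the link delays be independent and follow (4), with $\alpha_k,p_k>0$ for every $k$. Under (D), all of the parameters $\alpha_k,p_k,\theta_k$ are identifiable.

The second way is to let the shape of each internal distribution determine its location. We say that $\theta_k$ is *determined by* a set of moments if they are finite throughout the family $F_k$ and distinct values of $\theta_k$ give distinct values of that set.

**Proposition 2** ([1, Proposition 2]): Let the link delays be independent and finite, with distributions $F_k(x;\theta_k)$. Suppose that $\theta_k$ is determined by central moments of order two and higher for $k\in\mathcal I$, and by ordinary or central moments of any order for $k\in\mathcal R$. Under (D), every $\theta_k$ is identifiable.

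Both propositions are proved in Appendix B. The end of that appendix shows that Proposition 2 also holds for families that allow negative values.

*Remark 1:* Proposition 1 places no restriction on $F_k$, which may be discrete or have infinite mean. The point mass is used only to conclude that $a_k=0$. Any model in which the minima are known is therefore identifiable under (D). This includes exponential, gamma, log-normal, and Weibull links, without using their parametric form.

*Remark 2:* In a semiparametric model, $\theta_k$ may specify the mean of an internal link without specifying its whole distribution. The proof of Proposition 2 still applies, since $a_k=\mathbb EX_k-\mathbb E(X_k-a_k)$ and Lemma 1 then gives the distribution.

## IV. ESTIMATION

### A. A Direct Estimator

Proposition 1 is phrased in [1] in terms of estimability. Formula (3) supplies an estimator. Assume the hypotheses of that proposition, and suppose that each group receives independent probes whose number tends to infinity. Replace the expectations in (2) by sample averages, and let $\hat L_v(t)$ be the resulting value of the product in (3).

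For any $Z$ with values in $[0,\infty]$,

$$\mathbb E\,e^{-tZ}=\int_0^\infty te^{-tz}\,\mathbb P\{Z\le z\}\,dz .$$

The Glivenko–Cantelli theorem therefore shows that the sample averages converge almost surely, uniformly in $t>0$. Their limits are at least $\prod_k\alpha_kp_k>0$, so their logarithms also converge uniformly. The exponents in (3) sum to one. It follows that, almost surely and uniformly in $t>0$,

$$\hat L_v(t)\longrightarrow\mathbb E\,e^{-tX_v}=\alpha_vp_v+\alpha_v(1-p_v)\int e^{-tx}\,dF_v(x).$$

Letting $t\to0$ or $t\to\infty$ with the sample size gives strongly consistent estimators of $\alpha_v$ and $\alpha_vp_v$. When $p_v<1$, we also obtain one for the Laplace transform of $F_v$.

### B. Large Sample Behavior of Moment Estimation

The estimator studied in [1] is a minimizer $\hat\theta$ of $\|M-\mathcal M(\theta)\|^2$. Here $M$ is a vector of observed end-to-end moments and $\mathcal M(\theta)$ is its model counterpart. Let $D$ be the Jacobian of $\mathcal M$ at the true value $\theta_0$, and let $\mathbf n$ be the diagonal matrix of sample sizes.

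Proposition 3 of [1] assumes that the model is correct and identifiable, that $M\to\mathcal M(\theta_0)$ almost surely, and that $\sqrt{\mathbf n}\,(M-\mathcal M(\theta_0))\Rightarrow N(0,\Sigma)$. It concludes that $\hat\theta$ is consistent and that $\sqrt{\mathbf n}\,D(\hat\theta-\theta_0)\Rightarrow N(0,\Sigma)$. This cannot be proved as written. Both conclusions can fail on the two-leaf tree $Y_2=X_1+X_2$, $Y_3=X_1+X_3$, with sets of moments used in [1].

*Example:* Let the $X_k$ be Bernoulli with means $b_k$, and fit the two end-to-end means and the covariance. The model is identifiable for $b_k<1$ by Lemma 1. However, the three moments are unchanged by

$$(b_1,b_2,b_3)\mapsto(1-b_1,\;b_2+2b_1-1,\;b_3+2b_1-1).$$

Every minimizer near $(0.4,0.5,0.5)$ thus has a twin near $(0.6,0.3,0.3)$, and minimizers need not be consistent.

*Example:* Let the $X_k$ be exponential, and fit the two means, the two variances, and the covariance from $n$ probes. The matrix $\Sigma$ is the covariance matrix of $(Z_2,Z_3,Z_2^2,Z_3^2,Z_2Z_3)$, where $Z_r=Y_r-\mathbb EY_r$. It is nonsingular because $(Y_2,Y_3)$ has a density. But $D$ is $5\times3$, so $\sqrt n\,D(\hat\theta-\theta_0)$ lies in a fixed subspace of dimension at most three. It cannot converge to $N(0,\Sigma)$.

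The corrected statement has stronger hypotheses and a different covariance. It is a standard result on minimum distance estimation [9], and we include its proof for completeness.

**Proposition 3:** Let $\theta_0$ be an interior point of a compact set $\Theta\subset\mathbb R^d$. Suppose that

(a) $\mathcal M$ is continuous on $\Theta$, and $\mathcal M(\theta)\ne\mathcal M(\theta_0)$ for $\theta\ne\theta_0$;

(b) $\mathcal M$ is continuously differentiable near $\theta_0$, and $D$ has full column rank;

(c) as the total number of probes $N$ grows, $M\to\mathcal M(\theta_0)$ almost surely, $\sqrt{\mathbf n}\,(M-\mathcal M(\theta_0))\Rightarrow N(0,\Sigma)$, and $\mathbf n/N\to\Lambda$ with $\Lambda$ positive definite.

Then every measurable minimizer $\hat\theta$ over $\Theta$ converges to $\theta_0$ almost surely, and

$$\sqrt{\mathbf n}\,D(\hat\theta-\theta_0)\Rightarrow N(0,H\Sigma H'),\qquad H=\Lambda^{1/2}D(D'D)^{-1}D'\Lambda^{-1/2}.$$

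The proof is in Appendix C. When there are as many moments as parameters, $H$ is the identity and the limit stated in [1] is recovered.

## V. CONCLUSION

On a tree with independent nonnegative delays, a flexicast experiment satisfying (D) reveals $L(t)^2/L(2t)$ for every link that is not always lost. That function determines the loss rate and the distribution of the delay above its minimum. The two identifiability results of [1] follow by fixing the minima. We have not studied the statistical efficiency of the direct estimator, or the number of factors of (3) that should be kept in practice.

## APPENDIX A
## PROOF OF LEMMA 1

Put $L_k(t)=\mathbb E\,e^{-tX_k}\in(0,1]$. By independence, each expectation in (2) factors over the links. A link on only one of the two paths contributes $L_k(t)$ to both the numerator and the denominator of $R_v$, and cancels. A link on both paths contributes $L_k(t)^2$ to the numerator and $L_k(2t)$ to the denominator. By (1),

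$$R_v(t)=\prod_{k\in\mathcal P_{0,v}}\frac{L_k(t)^2}{L_k(2t)},\qquad\text{so}\qquad\rho_v(t)=\frac{L_v(t)^2}{L_v(2t)}. \tag{5}$$

The partial products in (3) therefore telescope:

$$\prod_{n=0}^{N-1}\rho_v(2^nt)^{1/2^{n+1}}=\prod_{n=0}^{N-1}\frac{L_v(2^nt)^{1/2^n}}{L_v(2^{n+1}t)^{1/2^{n+1}}}=\frac{L_v(t)}{L_v(2^Nt)^{1/2^N}}.$$

The last denominator tends to $e^{-ta_v}$. Indeed, for every $\varepsilon>0$,

$$e^{-t(a_v+\varepsilon)}\,\mathbb P\{X_v\le a_v+\varepsilon\}^{1/2^N}\le L_v(2^Nt)^{1/2^N}\le e^{-ta_v},$$

and the probability is positive. This proves (3).

At $t=1,2,\dots$, formula (3) gives the moments of $e^{-(X_v-a_v)}\in[0,1]$. These determine its distribution, because polynomials are dense in $C[0,1]$. $\square$

## APPENDIX B
## PROOFS OF PROPOSITIONS 1 AND 2

*Proposition 1.* Since $\mathbb P\{X_k=0\}=\alpha_kp_k>0$, we have $a_k=0$. Lemma 1 thus gives the distribution of $X_k$, and (4) gives its parameters. $\square$

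*Proposition 2.* Central moments are unchanged by a shift, so Lemma 1 gives those of every $X_k$. For $k\in\mathcal I$ they determine $\theta_k$, and hence $L_k$. For a receiver $r$, all other links on its path are internal, and

$$L_r(t)=\mathbb E\,e^{-tY_r}\Big/\prod_{k\in\mathcal P_{0,r}\setminus\{r\}}L_k(t). \tag{6}$$

This determines the distribution of $X_r$, and hence $\theta_r$. $\square$

*Families that allow negative values.* Replace $e^{-tY}$ by $e^{itY}$ in (2). The characteristic functions $\varphi_k$ of the links do not vanish near zero, so the calculation in (5) gives $\rho_k(t)=\varphi_k(t)^2/\varphi_k(2t)$ for small $|t|$. If $X_k$ has a finite moment of order $m$, its $m$th cumulant $\kappa_m$ satisfies

$$(\log\rho_k)^{(m)}(0)=i^m(2-2^m)\,\kappa_m .$$

The coefficient is nonzero for $m\ge2$. The cumulants of orders $2,\dots,m$ determine the central moment of order $m$, so we again obtain $\theta_k$ for $k\in\mathcal I$. The analogue of (6) gives $\varphi_r$ near zero, hence the finite moments of $X_r$, and hence $\theta_r$. $\square$

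## APPENDIX C
## PROOF OF PROPOSITION 3

Put $e=M-\mathcal M(\theta_0)$ and $h=\hat\theta-\theta_0$. Since $\hat\theta$ fits at least as well as $\theta_0$,

$$\|\mathcal M(\hat\theta)-\mathcal M(\theta_0)\|\le2\|e\|\to0\quad\text{almost surely.}$$

By (a), the only possible limit point of $\hat\theta$ is $\theta_0$. Compactness gives consistency.

Eventually $\hat\theta$ lies in an open ball about $\theta_0$, inside $\Theta$, on which $\mathcal M$ is continuously differentiable. Let $\hat D$ be the Jacobian at $\hat\theta$, and let $\bar D$ be its average over the segment from $\theta_0$ to $\hat\theta$. Then $M-\mathcal M(\hat\theta)=e-\bar Dh$, so the first-order condition is $\hat D'(e-\bar Dh)=0$. Both $\hat D$ and $\bar D$ tend to $D$, and $D'D$ is invertible. Hence, eventually,

$$\sqrt{\mathbf n}\,Dh=\Big[(\mathbf n/N)^{1/2}D(\hat D'\bar D)^{-1}\hat D'(\mathbf n/N)^{-1/2}\Big]\sqrt{\mathbf n}\,e .$$

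The bracket tends to $H$, and Slutsky's theorem completes the proof. $\square$
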